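\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\title{Tensor rings on which ALS with random environments needs quadratically many samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khoo, Lu and Ying fit a tensor ring of order $d$ to $O(d)$ entries by a version of alternating least squares (ALS) in which each core has its own $s=O(1)$ environments, most of them drawn uniformly at random. We construct rank-4 rings that satisfy their Markov assumption exactly and have condition number arbitrarily close to one, but on which this iteration, without regularization, needs $\Omega(d^2)$ samples to be locally stable. The bound holds however the non-random environments are chosen, provided that at least two, and at least half, of the environments are uniform. If all of them are uniform, stability has a sharp threshold at $s=\theta^2d$, where $\theta$ is an explicit function of the condition number. In that case, for fixed $s\ge2$ and with high probability, one sweep turns a specified exponentially small error into a relative error of almost one or more.
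\end{abstract}

\section{Introduction}

A tensor ring (TR) of rank $r$ represents $f:[n]^d\to\R$ as
\[
 f(x)=\Tr\big(H^1[x_1]\cdots H^d[x_d]\big),\qquad H^k[x_k]\in\R^{r\times r}.
\]
For fixed $n$ and $r$ it has $O(d)$ parameters, so one hopes to compute it from $O(d)$ values of $f$. Khoo, Lu and Ying \cite{KLY} observe that the least-squares problem for one core has a bounded number of unknowns, and they give each core a sample set of bounded size. They choose a list $Z_k$ of $s$ \emph{environments}, that is, assignments to the sites outside the \emph{window} $\{k-w,\dots,k+w\}$, and put $\Omega_k=[n]^{2w+1}\times Z_k$. Their window has radius $w=1$. A \emph{sweep} consists of the updates
\begin{equation}\label{update}
 H^k\leftarrow\operatorname*{argmin}_{H^k}\sum_{x\in\Omega_k}
 \big(\Tr(H^1[x_1]\cdots H^d[x_d])-f(x)\big)^2,\qquad k=1,\dots,d.
\end{equation}

The $d$ updates minimize $d$ different costs, so a sweep need not reduce the error. In this paper we ask how large $s$ must be for an exact representation to be a stable fixed point. We show that $s$ may have to grow linearly with $d$, even though every problem \eqref{update} is well conditioned at the solution.

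\subsection{Notations}
Site indices are taken modulo $d$. Each list $Z_k$ consists of $s_0$ \emph{skeletons} and $s_1$ \emph{random environments}, counted with multiplicity, so $s=s_0+s_1$. The skeletons are arbitrary and may depend on $f$. After they are fixed, the random environments are drawn uniformly and independently, and the same lists are used in every sweep. In \cite{KLY} the skeletons come from a hierarchical pivoting procedure, and $s_1=5s_0$. We omit the small ridge term of their implementation.

The dimension $d$ is large in terms of all fixed parameters. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $d\to\infty$, uniformly over the skeletons. For a square matrix or block matrix $M$ with zero diagonal, $M_L$ and $M_U$ are its lower and upper triangular parts, and
\[
 M(\zeta):=M_L+\zeta M_U,\qquad \zeta\in\mathbb C .
\]

A \emph{Rademacher sum} $S$ is a real linear combination of independent uniform signs. The Paley--Zygmund inequality, the bound $\E S^4\le3(\E S^2)^2$ and symmetry give
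\begin{equation}\label{PZ}
 \Prob\big(S^2\ge\tfrac12\E S^2\big)\ge\tfrac1{12},\qquad
 \Prob\big((S+x)^2\ge\tfrac12\E S^2\big)\ge\tfrac1{24}\quad(x\in\R).
\end{equation}
If $\ell$ coefficients of $S$ have modulus at least $\alpha$, the Littlewood--Offord inequality of Erd\H os \cite{Erdos} gives
\begin{equation}\label{LO}
 \Prob(|S+x|<\alpha)\le\ell^{-1/2}\qquad(x\in\mathbb C).
\end{equation}

\subsection{Previous approaches}
ALS for rings is run on all entries in \cite{Zhao}, and on one common sample set in \cite{WAA}. Both versions are descent methods. Chen, Li and Lu \cite{CLL} construct spurious local minima of the full cost and prove one-loop convergence for overparameterized rings. The instability studied in \cite{Phan} is that of ill-conditioned cores. Our example is of a different kind, since the iteration moves away from a well-conditioned global minimum. For the CP and tensor train formats, local convergence is proved in \cite{U,RU} by viewing ALS as a block Gauss--Seidel method modulo gauge. We take that viewpoint from them. Their argument needs a symmetric positive semidefinite system, which \eqref{update} does not provide.

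The closest results on sample sizes concern randomized ALS, for rings \cite{MB,Malik} and for other formats \cite{MBM,FGP}. They bound the number of samples needed to solve \emph{one} update within a factor $1+\epsilon$ of the optimal residual. Such bounds allow a loss of $(1+\epsilon)^d$ per sweep, but do not say whether it occurs. We show that an exponential loss does occur for the sampling rule of \cite{KLY}. We know of no earlier lower bound, growing with $d$, on the number of samples per core needed for local stability.

Our example is built from signs of the kind found in cluster states \cite{BR}. The threshold is of the type described by May \cite{May} for large random linear systems. For its stable side we adapt the method of Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG}. For its unstable side we expose a determinant row by row, as in \cite{TV}, but we must allow an arbitrary mean matrix coming from the skeletons.

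\subsection{Our contributions}
For every window radius $w\ge1$ and every rational $\theta\in(0,1)$ we give a translation-invariant TR of rank $2^{w+1}$, with mode size independent of $d$, that satisfies both structural assumptions of \cite{KLY}. For these rings we prove the following, w.h.p., when $s_1\ge\max(2,s_0)$.
\begin{enumerate}
\item The exact solution is unstable if $s\le\theta^2d/3$, whatever the skeletons are. Stability therefore requires $\sum_k|\Omega_k|=\Omega(d^2)$. For fixed $s$, the linearized sweep has spectral radius $e^{\Omega(d)}$.
\item Without skeletons, the transition from instability to local convergence occurs at $s=(1+o(1))\theta^2d$.
\item For fixed $s$, one nonlinear sweep turns a specified error of size $e^{-\Omega(d)}$ into a relative error of almost one or more. This holds in the maximum norm for all skeletons, and in the Frobenius norm when there are none.
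\end{enumerate}
These are lower bounds for the iteration \eqref{update} with random environments, not for all algorithms. Indeed, we also give skeleton lists of bounded size for which the iteration converges locally, until the random environments are added.

Section~\ref{sec:example} describes the example and Section~\ref{sec:linear} linearizes the sweep. Section~\ref{sec:threshold} proves the first two results and Section~\ref{sec:sweep} proves the third. Section~\ref{sec:conclusion} concludes. Two lemmas on random determinants are proved in the appendix.

\section{The example}\label{sec:example}

We first recall the two assumptions of \cite{KLY}.

\begin{assumption}\label{as:markov}
If the variables on two disjoint arcs of length at least $L_{\rm buffer}$ are frozen, then $f$ is a product of functions of the two remaining arcs.
\end{assumption}

\begin{assumption}\label{as:inj}
For each arc of length $L\ge L_0$, the $n^L\times r^2$ matrix listing the products of slices along the arc has rank $r^2$ and condition number at most $\kappa$, where $\kappa$ is close to one.
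\end{assumption}

Fix $w\ge1$ and a function $b:[m]\to\{\pm1\}$ with mean $\theta\in(0,1)$. For each $j\in[d]$ introduce a \emph{chain} of variables
\[
 y_j=(a_j,\beta_j,g_j,q_j),\qquad a_j,g_j,q_j\in\{\pm1\},\quad\beta_j\in[m],
\]
and put $t_j=a_jb(\beta_j)$ and $v_j=g_jq_j$. We distribute the chains over the sites by
\[
 x_k=(q_k,\ \beta_{k+w},\ g_{k+w},\ a_{k+w+1}),
\]
so that $n=8m$. Thus $a_j$ lies at site $j-w-1$, the pair $(\beta_j,g_j)$ at site $j-w$, and $q_j$ at site $j$. For signs $t,v$, let $h(t,v)=-1$ if $t=v=-1$, and let $h(t,v)=1$ otherwise. This function is multiplicative in each argument. Our tensor is
\begin{equation}\label{f}
 f(x)=\prod_{j=1}^d h(t_j,v_j)\in\{\pm1\}.
\end{equation}

Index the bonds by $(\tau,\alpha)\in\{\pm1\}^w\times\{\pm1\}$, so that $r=2^{w+1}$. Define a core $H$ by
\[
 H[q,\beta,g,a]_{(\tau,\alpha),(\tau',\alpha')}=h(\tau_1,q)\,h(\alpha b(\beta),g)
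\]
if $\tau'=(\tau_2,\dots,\tau_w,\alpha b(\beta))$ and $\alpha'=a$, with all other entries zero. In $\Tr(H[x_1]\cdots H[x_d])$, the index entering site $k$ is forced to be $(t_k,\dots,t_{k+w-1},a_{k+w})$. That site then contributes $h(t_k,q_k)h(t_{k+w},g_{k+w})$, so the trace equals $f(x)$.

\begin{proposition}\label{prop:assumptions}
This ring satisfies Assumptions~\ref{as:markov} and~\ref{as:inj} with $L_{\rm buffer}=L_0=w+1$ and $\kappa=1$. For $w=1$ it also satisfies Assumption~\ref{as:inj} with $L_0=1$ and $\kappa^2=(1+\theta)/(1-\theta)$.
\end{proposition}

\begin{proof}
Take an arc $i,\dots,l$ of at least $w+1$ sites. The $((\tau,\alpha),(\tau',\alpha'))$ entry of $H[x_i]\cdots H[x_l]$ is
\begin{equation}\label{arc}
 \pm\,h(\alpha,v_{i+w})\prod_{j=1}^w h(\tau_j,q_{i+j-1})\cdot
 \mathbf 1\big[(\tau',\alpha')=(t_{l+1},\dots,t_{l+w},a_{l+w+1})\big],
\end{equation}
where the leading sign does not depend on the bond indices. This matrix has rank one, which gives Assumption~\ref{as:markov}. For uniform $x_i,\dots,x_l$, the $2w+2$ variables $q,v,t,a$ displayed in \eqref{arc} are independent uniform signs. Hence the $r^2$ columns in Assumption~\ref{as:inj} are orthogonal and have equal norms.

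For $w=1$, the entries of one core are $h(\tau,q)h(\tau',g)\mathbf 1[b(\beta)=\alpha\tau']\mathbf 1[a=\alpha']$. These $16$ columns are orthogonal, with squared norms $2m(1+\theta\alpha\tau')$.
\end{proof}

For $w=1$ we therefore have $r=4$ and $\theta=(\kappa^2-1)/(\kappa^2+1)$, where $\kappa$ is the condition number of one core. The smallest instance is $m=3$, $\theta=1/3$, $n=24$. Taking $m$ odd and $\theta=1/m$ brings $\kappa$ arbitrarily close to one.

\section{Linearization of a sweep}\label{sec:linear}

\subsection{One update}
Let $\mathcal V_k$ be the space of all functions of
\[
 \xi_k=\big((t_j,q_j)_{k\le j<k+w},\ \ y_{k+w},\ \ (a_{k+w+1},v_{k+w+1})\big).
\]
It has dimension $nr^2$. Apply \eqref{arc} to the arc $k+1,\dots,k-1$. Since $h$ is a Hadamard matrix, replacing the $k$th core by an arbitrary one produces exactly the tensors $f\varphi$ with $\varphi\in\mathcal V_k$. The correspondence between the core and the table of values of $\varphi$ is a multiple of an orthogonal map.

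Now let $x$ be uniform on $\Omega_k$, with environment $z$. The variable $a_k$ belongs to $z$, whereas $\beta_k$ belongs to the window. Therefore
\begin{equation}\label{law}
 \Prob(t_k=t\mid z)=\tfrac12\big(1+\theta\,t\,a_k(z)\big).
\end{equation}
The other components of $\xi_k$ are jointly uniform and independent of $(z,t_k)$. So, when the other cores are exact, the design matrix of \eqref{update} has full column rank and condition number at most $\sqrt{(1+\theta)/(1-\theta)}$, for every nonempty $Z_k$.

Let $P_k$ denote conditional expectation given $\xi_k$, for $x$ uniform on $\Omega_k$. Suppose that the cores are slightly perturbed and represent $f(1+\varphi)$. The update adds to core $k$ the least-squares fit of the residual $-f\varphi$. Since $f^2=1$, to first order it replaces $\varphi$ by $(I-P_k)\varphi$. The linearized sweep is thus
\[
 J=(I-P_d)\cdots(I-P_1)\quad\text{on}\quad\mathcal T=\mathcal V_1+\dots+\mathcal V_d .
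\]
We write $\rho(J)$ for its spectral radius.

If $\eta$ depends only on the environment, then \eqref{law} gives
\begin{equation}\label{far}
 P_k\eta=\frac{\sum_{z\in Z_k}(1+\theta t_ka_k(z))\,\eta(z)}{s(1+\theta t_k\bar a_k)}
 =\text{const}+t_k\sum_{z\in Z_k}\omega_k(z)\eta(z),
\end{equation}
where $\bar a_k$ is the mean of $a_k$ over $Z_k$ and
\[
 \omega_k(z)=\frac{\theta\,(a_k(z)-\bar a_k)}{s\,(1-\theta^2\bar a_k^2)} .
\]
This formula is the source of the instability. An error in a distant core only rescales each environment, but the update mistakes part of this rescaling for a dependence on $t_k$. The effect does not decay with distance.

\subsection{Removing the gauge}
Let $\mathcal Y$ be the space of functions of one chain. Choose a basis of the functions of $\beta$ that contains $1$ and $b$. Multiplying it by the eight products of subsets of $\{a,q,v\}$ gives a basis of $\mathcal Y$. This basis contains the spanning sets of
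\[
 \mathcal A=\operatorname{span}\{1,t,q,tq\},\qquad\mathcal B=\operatorname{span}\{1,a,v,av\}.
\]
A \emph{monomial} is a product of basis functions, one for each chain. With subscripts indicating chains,
\begin{align*}
 \mathcal V_k&=\mathcal A_k\otimes\dots\otimes\mathcal A_{k+w-1}\otimes\mathcal Y_{k+w}\otimes\mathcal B_{k+w+1},\\
 \Gamma_k:=\mathcal V_k\cap\mathcal V_{k+1}&=\mathcal A_{k+1}\otimes\dots\otimes\mathcal A_{k+w}\otimes\mathcal B_{k+w+1}.
\end{align*}
Let $\mathcal W_k$ be the span of the monomials that lie in $\mathcal V_k$ but not in $\mathcal V_{k+1}$. For a nonconstant monomial of $\mathcal T$, the indices $k$ for which it lies in $\mathcal V_k$ form an intersection of arcs of length at most $w+1$, and hence an arc. It follows that
\begin{equation}\label{split}
 \mathcal T=\R1\oplus\mathcal W_1\oplus\dots\oplus\mathcal W_d,\qquad\dim\mathcal T=1+d(n-1)r^2 .
\end{equation}

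\begin{lemma}\label{lem:dynamics}
The tensors represented by cores near $(H,\dots,H)$ form a manifold $\mathcal M$ with tangent space $f\mathcal T$ at $f$. Near $f$, a sweep induces a smooth map on $\mathcal M$, with derivative $f\varphi\mapsto fJ\varphi$ at $f$.
\begin{enumerate}
\item[(a)] If $\rho(J)<1$, then $f$ is \emph{attracting}: the iteration converges to $f$ geometrically from every point of a neighborhood of $f$ in $\mathcal M$.
\item[(b)] If $\rho(J)>1$, then $f$ is \emph{unstable}: it has a neighborhood in $\mathcal M$ that the iteration leaves from almost every starting point in it.
\end{enumerate}
\end{lemma}

\begin{proof}
An infinitesimal gauge transformation changes core $k$ by $X_kH-HX_{k+1}$. Products along long arcs span all matrices, so this change vanishes only when all $X_k$ are the same scalar. The gauge orbits of nearby cores therefore have dimension $dr^2-1$. By \eqref{split}, this is also the nullity of the map from cores to tensors at $(H,\dots,H)$. Hence that map has constant rank nearby, and its local fibers are pieces of gauge orbits. The updates are unique and smooth there, and commute with gauge transformations. This proves the first two assertions, and (a) follows.

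For (b) we use the usual cone argument \cite{Shub}. In a chart, split each vector as $\Delta=\Delta_++\Delta_-$ according to the eigenvalues of modulus greater than one and at most one. For some $\epsilon>0$ there are norms in which the derivative stretches the first part by at least $1+4\epsilon$ and the second by at most $1+\epsilon$. On a small closed ball, the nonlinear remainder is $\epsilon$-Lipschitz for the maximum of these norms. If two orbits in the ball have difference $\Delta$ with $\|\Delta_+\|\ge\|\Delta_-\|$, this inequality persists, and $\|\Delta_+\|$ grows by a factor of at least $1+3\epsilon$ per sweep. So the closed set of points that never leave the ball meets each translate of the expanding subspace at most once. It is null by Fubini's theorem.
\end{proof}

\subsection{Reduction to a $d\times d$ matrix}
Put $\nu=2w+2$. Call a position $(k,j)$ \emph{free} if $j-k\notin\{0,\dots,\nu-1\}$ modulo $d$. These are the positions for which $t_j$ is a function of the environment of core $k$. Define
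\begin{equation}\label{M}
 M_{kj}=\sum_{z\in Z_k}\omega_k(z)\,t_j(z)\ \text{ at free positions},\qquad M_{kj}=0\ \text{ elsewhere},
\end{equation}
and let $p(\zeta)=\det(I+M(\zeta))$. The \emph{local law} of $Z_k$ is the empirical distribution of its restrictions to the sites within distance $3w+2$ of $k$.

\begin{proposition}\label{prop:reduction}
If $p(\zeta)=0$, then $1/\zeta$ is an eigenvalue of $J$. There is $\epsilon_0>0$, independent of $d$, such that if all local laws are within total variation distance $\epsilon_0$ of uniform, then every eigenvalue of $J$ of modulus at least one arises in this way.
\end{proposition}

\begin{proof}
Let $\Pi_k$ be the projection onto $\mathcal W_k$ in \eqref{split}. Define a block matrix $N$ by $N_{kj}=\Pi_kP_k|_{\mathcal W_j}$ for $j\ne k$, and $N_{kk}=0$. Put
\[
 G=(I-\Pi_dP_d)\cdots(I-\Pi_1P_1).
\]
The operator $P_k-\Pi_kP_k$ has range in $\Gamma_k$, and $I-P_{k+1}$ annihilates $\Gamma_k$. By induction on the number of factors, $J-G$ has range in $\Gamma_d$. Next, $J$ annihilates $\Gamma_d\subset\mathcal V_1$. The operator $G$ fixes $1$ and annihilates every other monomial of $\Gamma_d$: if that monomial lies in $\mathcal W_j$, then the factors with $k<j$ leave it unchanged and the $j$th factor removes it.

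Consequently $J$ has the same nonzero eigenvalues as the restriction of $G$ to $\bigoplus_k\mathcal W_k$. This restriction is the Gauss--Seidel matrix $-(I+N_L)^{-1}N_U$. So the nonzero eigenvalues of $J$ are the reciprocals of the zeros of $\det(I+N(\zeta))$.

We have $t_j\in\mathcal W_j$, and we claim that $N_{kj}t_j=M_{kj}t_k$. At free positions this is \eqref{far}. At the other off-diagonal positions,
\[
 P_kt_j=\begin{cases}
 t_j,&k<j\le k+w,\\
 \theta a_j,&j=k+w+1,\\
 0,&k+w+1<j\le k+2w+1.
 \end{cases}
\]
The last case holds because $a_j$ then lies in the window and does not enter $\xi_k$. All three values belong to $\Gamma_k$, so $\Pi_k$ removes them. This proves the claim. Hence
\[
 \det(I+N(\zeta))=p(\zeta)\det(I+\bar N(\zeta)),
\]
where $\bar N$ is the block matrix induced on $\bigoplus_k\mathcal W_k/\R t_k$. The first assertion follows.

Let $N^0$ and $P_k^0$ be the operators obtained when each $Z_k$ lists every environment once. The chains are then independent, so $P_k^0$ acts on each chain separately and never introduces dependence on a new chain. If $k<j\le k+w+1$, a monomial of $\mathcal V_j$ does not involve chain $k$, and its factor on chain $k+w$ lies in $\mathcal A$. So $P_k^0$ maps it into $\Gamma_k$. If $j$ and $k$ are more than $w+1$ apart, $P_k^0$ maps $\mathcal V_j$ to constants. Thus each application of $N^0(\zeta)$ advances the block index cyclically by between $1$ and $w+1$ and introduces no new chain. Since $\mathcal W_k$ involves only the chains $k,\dots,k+w+1$ and contains no nonzero constant,
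\begin{equation}\label{nilpotent}
 N^0(\zeta)^{w+2}=0 .
\end{equation}
In particular $(I+\bar N^0(\zeta))^{-1}$ is bounded in the maximum row sum norm, uniformly in $d$ and $|\zeta|\le1$.

Return to general lists. Functions in $\mathcal V_j$ depend only on the sites within distance $w+1$ of $j$. If $j$ and $k$ are at least $\nu$ apart, \eqref{far} therefore gives $\bar N_{kj}=0$. Every other block is a fixed continuous function of the local law of $Z_k$. For small $\epsilon_0$, a Neumann series shows that $I+\bar N(\zeta)$ is invertible for all $|\zeta|\le1$. This proves the second assertion.
\end{proof}

\section{The stability threshold}\label{sec:threshold}

The relevant parameter is
\[
 \gamma=\theta^2\,d\,s_1/s^2 .
\]
To see why, condition on all the signs $a_k(z)$ with $z\in Z_k$ and $k\in[d]$. The signs $t_j(z)$, for random $z\in Z_k$ and free $(k,j)$, remain independent and uniform. So the free entries of $M$ are independent. Each one is a constant, contributed by the skeletons, plus a Rademacher sum. If $\hat a_k$ is the mean of $a_k$ over the random environments in $Z_k$, the free entries in row $k$ have variance
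\begin{equation}\label{variance}
 \sigma_k^2=\sum_{z\text{ random}}\omega_k(z)^2\ \ge\ \frac\gamma d\,(1-\hat a_k^2).
\end{equation}
We also note that
\begin{equation}\label{weight}
 |\omega_k(z)|\ge\theta/s\quad\text{whenever }a_k(z)\bar a_k\le0 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $f$ be the ring \eqref{f}, fix $\delta\in(0,1)$, and let $s_1\ge\max(2,s_0)$, where $s_0$ and $s_1$ may depend on $d$.
\begin{enumerate}
\item[(a)] If $s\le d^{2/3}$, then w.h.p.\ $\rho(J)\ge\exp(c\,\theta^2d/s)$, where $c>0$ is an absolute constant.
\item[(b)] If $\gamma\ge1+\delta$, then w.h.p.\ $\rho(J)>1$, so $f$ is unstable.
\item[(c)] If $s_0=0$ and $\gamma\le1-\delta$, then w.h.p.\ $\rho(J)<1$, so $f$ is attracting.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Call row $k$ \emph{good} if $\hat a_k^2\le3/4$. Since $\E\hat a_k^2=1/s_1\le1/2$, the rows are good independently, each with probability at least $1/3$. W.h.p.\ each of the ranges $[1,d/4]$, $(d/4,d/2]$ and $(d/2,3d/4]$ contains at least $d/16$ good rows. Condition on signs $a_k(z)$ for which this holds, and fix a good row $i\le d/4$.

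Let $u$ be the $i$th column of $(I+M_L)^{-1}$. Then $u_i=1$, and $u_k=-\sum_{j<k}M_{kj}u_j$ for $k>i$. Expose the rows of $M_L$ in order. For a good $k\in(d/4,3d/4]$, all positions $(k,j)$ with $j<k$ are free. By \eqref{PZ} and \eqref{variance}, the event
\[
 u_k^2\ge\frac{\gamma}{8d}\sum_{j<k}u_j^2
\]
has conditional probability at least $1/24$. By comparison with a binomial variable, w.h.p.\ it occurs at least $d/400$ times in each of the last two ranges. At least $d/400$ indices $j\in(d/2,3d/4]$ then satisfy
\[
 u_j^2\ge\Lambda^2:=\frac\gamma{8d}\Big(1+\frac\gamma{8d}\Big)^{d/400}.
\]

Now consider $p'(0)=\Tr\big((I+M_L)^{-1}M_U\big)$. Row $i$ of $M_U$ contributes $\sum_{j>i}M_{ij}u_j$ to this trace. Condition on $M_L$ and on the other rows of $M_U$. Both values of $a_i$ occur among the random environments of $Z_i$. By \eqref{weight}, $p'(0)$ is therefore a constant plus a Rademacher sum with at least $d/400$ coefficients of modulus at least $\theta\Lambda/s$. By \eqref{LO}, w.h.p.\ $|p'(0)|\ge\theta\Lambda/s$.

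On the other hand, $p(0)=1$ and $\deg p\le d$, so Proposition~\ref{prop:reduction} gives $|p'(0)|\le d\rho(J)$. Finally, $d\ge\gamma\ge\theta^2d/(2s)\ge\theta^2d^{1/3}/2$. The exponential factor in $\Lambda$ thus absorbs all powers of $d$, and (a) follows.

(b) By (a) we may assume $s>d^{2/3}$. Also $s\le d$, because $\gamma>1$. Hoeffding's inequality gives $\max_k|\hat a_k|\le d^{-1/4}$ w.h.p. Condition on such signs. Then $\sigma_k^2\ge(1+\delta/2)/d$. By \eqref{weight}, each free entry has at least $s_1/3\ge d^{2/3}/6$ Rademacher coefficients of modulus at least $\theta/d$. Lemma~\ref{lem:unstable} in the appendix shows that w.h.p.\ $p$ has a zero in the open unit disc. Proposition~\ref{prop:reduction} then gives $\rho(J)>1$.

(c) Here $s\ge\theta^2d$. By Hoeffding's inequality, w.h.p.\ all local laws are within $o(1)$ of uniform, and in particular $\max_k|\bar a_k|=o(1)$. Conditionally on signs with the latter property, the entries of $M$ are centered and
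\[
 \sigma_k^2=\frac{\theta^2(1-\bar a_k^2)}{s(1-\theta^2\bar a_k^2)^2}\le\frac{1-\delta/2}{d}.
\]
By Lemma~\ref{lem:stable}, w.h.p.\ $p$ has no zero in the closed unit disc. The second assertion of Proposition~\ref{prop:reduction} gives $\rho(J)<1$.
\end{proof}

Since $\gamma\ge\theta^2d/(2s)$, part (b) covers all $s\le\theta^2d/3$. For the proportion $s_1=5s_0$ used in \cite{KLY}, it covers $s\le\frac56\theta^2d/(1+\delta)$. As $\sum_k|\Omega_k|=n^{2w+1}sd$, this is the quadratic lower bound. For $s_0=0$, parts (b) and (c) place the threshold at $s=\theta^2d$.

The next corollary shows that the random environments are responsible for the failure.

\begin{corollary}
For the ring \eqref{f} there are skeleton lists, of a size $s_0$ independent of $d$, such that $J$ is nilpotent when $s_1=0$, whereas w.h.p.\ $\rho(J)\ge e^{\Omega(d)}$ when $s_1=5s_0$.
\end{corollary}

\begin{proof}
Let the skeletons of core $k$ take all values on the environment sites within distance $3w+2$ of $k$, and one fixed value elsewhere. Suppose that $s_1=0$. The local laws are uniform, so $N_{kj}=N^0_{kj}$ when $j$ and $k$ are less than $\nu$ apart. For the other $j$, functions in $\mathcal V_j$ do not involve $a_k$, which is uniform on $Z_k$ and independent of all other variables. So \eqref{far} gives $N_{kj}=0=N^0_{kj}$. By \eqref{nilpotent}, $\det(I+N(\zeta))\equiv1$, and $J$ has no nonzero eigenvalue. The second claim is Theorem~\ref{thm:main}(a).
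\end{proof}

\section{Loss of accuracy in one sweep}\label{sec:sweep}

The neighborhood in Lemma~\ref{lem:dynamics} may shrink with $d$, so instability alone does not imply a large error. In this section we follow the nonlinear iteration exactly.

Some perturbation is necessary, since $f$ is a fixed point in exact arithmetic. Multiplying the entries of core $j$ by $e^{u\tau_1}$ multiplies $f$ by $e^{ut_j}$. We allow either of the following perturbations of size $\varepsilon$.
\begin{enumerate}
\item[(i)] The data are exact, and in the initial guess core $d$ is multiplied by $e^{\varepsilon\tau_1}$.
\item[(ii)] The initial guess is exact, and the values of $f$ read in the first update are multiplied by $e^{\varepsilon t_1}$. All later updates use exact values.
\end{enumerate}

\begin{theorem}\label{thm:sweep}
Let $f$ be the ring \eqref{f}, and fix $s_0\ge0$, $s_1\ge2$ and $\delta>0$. There is $c>0$, independent of $d$, with the following property. If $e^{-cd}\le\varepsilon\le1$, then in either case (i) or (ii) the tensor $F$ obtained after one sweep satisfies w.h.p.
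\[
 \max_x|F(x)-f(x)|\ge1-\delta .
\]
If $s_0=0$, then w.h.p.\ also $\|F-f\|_F\ge(1-\delta)\|f\|_F$.
\end{theorem}

\begin{proof}
\emph{The recursion.} Put $k_*=d-\nu$ and $t_0=t_d$. We claim that for $k\le k_*$, update $k$ returns the core $H$ multiplied by $e^{u_k\tau_1}$ and by a positive constant. In case (i) we start from $u_0=\varepsilon$. In case (ii) we have $u_0=0$, and the first update fits its data exactly, so $u_1=\varepsilon$.

Suppose the claim holds before update $k$. Then $\eta=\sum_{0\le j<k}u_jt_j$ depends only on the environment of core $k$. The product of the other $d-1$ cores is \eqref{arc} times a positive multiple of $e^{\eta}$. The update therefore minimizes the mean of $(e^\eta\varphi-1)^2$ on $\Omega_k$ over $\varphi\in\mathcal V_k$. The minimizer is $\varphi=P_k(e^\eta)/P_k(e^{2\eta})$. By \eqref{far} it is a positive multiple of $e^{u_kt_k}$, where
\begin{equation}\label{recursion}
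\begin{gathered}
 u_k=\artanh(\theta A_1)-\artanh(\theta A_2),\\
 A_i=\sum_{z\in Z_k}\pi_i(z)a_k(z),\qquad
 \pi_i(z)=\frac{e^{i\eta(z)}}{\sum_{z'\in Z_k}e^{i\eta(z')}}\quad(i=1,2).
\end{gathered}
\end{equation}
This proves the claim. Moreover, $\theta|A_1-A_2|\le|u_k|\le2\artanh\theta$.

\emph{Growth.} Condition on $Z_1,\dots,Z_{k-1}$ and write $u=(u_0,\dots,u_{k-1})$. Let $z_1,z_2$ be two of the random environments in $Z_k$. By \eqref{PZ}, with probability at least $1/12$,
\begin{equation}\label{gap}
 |\eta(z_1)-\eta(z_2)|\ge\|u\|_2 .
\end{equation}
Fix $K>0$ and put $K'=K\sqrt{24s}$. If $\|u\|_1\le K$, then $|\eta|\le K'$ on all of $Z_k$. If $s_0=0$ and $\|u\|_2\le K$, the same bound fails with probability at most $1/24$, by Chebyshev's inequality.

Assume this bound and \eqref{gap}. Since $\log(\pi_2/\pi_1)=\eta+\text{const}$, some $z\in\{z_1,z_2\}$ has $|\log(\pi_2(z)/\pi_1(z))|\ge\|u\|_2/2$. Both weights are at least $e^{-4K'}/s$, so
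\[
 |\pi_1(z)-\pi_2(z)|\ge c_1\|u\|_2,\qquad c_1=e^{-4K'}/(2s).
\]
The sign $a_k(z)$ is uniform and independent of the values of $\eta$ and of the other signs in \eqref{recursion}. Flipping it changes $A_1-A_2$ by $2|\pi_1(z)-\pi_2(z)|$. Altogether, $|u_k|\ge\theta c_1\|u\|_2$ with conditional probability at least $1/48$.

Use the $\ell^1$ norm for the first assertion of the theorem and the $\ell^2$ norm for the second. As long as this norm of $u$ is at most $K$, each step multiplies $\|u\|_2^2$ by at least $1+\theta^2c_1^2$ with conditional probability at least $1/48$. No step decreases either norm. W.h.p., then, either the norm exceeds $K$ by step $k_*$, or
\[
 \|u\|_2^2\ge\varepsilon^2(1+\theta^2c_1^2)^{d/100}.
\]
For small $c$ the right side exceeds $K^2$. So w.h.p.\ the norm of $(u_0,\dots,u_{k_*})$ exceeds $K$.

\emph{The final error.} Let $S=\{w+2,\dots,k_*\}$. The chains indexed by $S$ lie entirely on the sites $1,\dots,k_*$. Whatever cores the last $\nu$ updates return, we therefore have
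\[
 F/f=\Psi\cdot\exp\Big(\sum_{j\in S}u_jt_j\Big),
\]
where $\Psi$ depends only on the other chains. Fix those chains and compare the two extreme values of the exponential. This gives
\[
 \max_x|F(x)-f(x)|\ge\tanh\Big(\sum_{j\in S}|u_j|\Big).
\]
Since the chains are independent under the uniform law, we also have
\[
 1-\frac{\|F-f\|_F^2}{\|f\|_F^2}\le\frac{\langle F,f\rangle^2}{\|F\|_F^2\|f\|_F^2}
 \le\prod_{j\in S}\frac{\cosh^2u_j}{\cosh2u_j}
 \le\Big(1+\sum_{j\in S}\tanh^2u_j\Big)^{-1},
\]
unless $F=0$, in which case there is nothing to prove. The $u_j$ are bounded independently of $K$, and $S$ omits only $w+2$ of them. Choosing $K$ large proves both assertions.
\end{proof}

Theorem~\ref{thm:sweep} concerns only the first sweep. It therefore also holds when the random environments are redrawn for every sweep.

\section{Conclusion}\label{sec:conclusion}
Exact Markov structure, good conditioning and an exponentially accurate initial guess do not make \eqref{update} stable with a bounded number of random environments per core. On our rings the number must grow linearly with $d$, and each fixed window radius has such a ring. This is consistent with the experiments of \cite{KLY}, which have $d\le24$ and $s\ge24$, a range in which $\gamma<1$.

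Our rings have entries of both signs and constant modulus. We have not determined the threshold for positive Gibbs weights, where different environments can carry very different weights. It also remains open whether $O(d)$ random environments per core suffice for a broad class of rings.

\appendix
\section{Zeros of the random determinant}

In this appendix $M$ is a real $d\times d$ matrix that vanishes outside the free positions. Its free entries are independent, and each is a constant plus a Rademacher sum whose variance $\sigma_k^2$ depends only on the row $k$. As before, $p(\zeta)=\det(I+M(\zeta))$.

\begin{lemma}\label{lem:unstable}
Fix $\gamma_0>1$. Suppose that $\sigma_k^2\ge\gamma_0/d$ for all $k$, and that each free entry has at least $d^{2/3}/6$ Rademacher coefficients of modulus at least $\theta/d$. Then w.h.p., uniformly over $\E M$, the polynomial $p$ has a zero in the open unit disc.
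\end{lemma}

\begin{proof}
Choose $R\in(0,1)$ with $\lambda:=\gamma_0R^2>1$. In the first three steps $\zeta$ is fixed with $|\zeta|=R$, and all estimates are uniform in $\zeta$. Put $A=I+M(\zeta)$, $d_2=\lceil d^{1/4}\rceil$ and $d_1=d-d_2$. Let $D$ be the Gram determinant of the first $d_1$ rows $A_1,\dots,A_{d_1}$, regarded as vectors in $\mathbb C^d$.

\emph{Step 1: w.h.p.\ $D\ge e^{-o(d)}\E D$.} Let $Q$ be a fixed orthogonal projector of rank at least $d_2$. Write $QA_k=\mu+B\epsilon$, where $\mu=\E QA_k$ and $\epsilon$ collects the signs of row $k$. Then $\|B\|_2^2\le\sigma_k^2$ and $\|B\|_F^2\ge R^2\sigma_k^2(d_2-\nu)$. The variable $X=\|QA_k\|^2$ has mean $\|\mu\|^2+\|B\|_F^2$, and
\[
 \Var X\le4\|B^*\mu\|^2+2\|B^*B\|_F^2\le4\sigma_k^2\,\E X\le C(\E X)^2/d_2 .
\]
For a polynomial of degree two in uniform signs, the $L^{20}$ norm is at most $19$ times the $L^2$ norm \cite[Theorem 9.21]{OD}. Hence
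\begin{equation}\label{hyper}
 \|X-\E X\|_{L^{20}}\le Cd^{-1/8}\,\E X .
\end{equation}

For $k\le d_1$ we have $D=D'\|QA_k\|^2$. Here $D'$ is the Gram determinant of the other $d_1-1$ rows, and $Q$ projects onto their orthogonal complement. Neither depends on $A_k$. Put $D_k=\E[D\mid A_1,\dots,A_k]$. Average \eqref{hyper} over the later rows and use Minkowski's inequality. Conditionally on the earlier rows, this gives
\[
 \|D_k-D_{k-1}\|_{L^{20}}\le Cd^{-1/8}D_{k-1}.
\]
By Markov's inequality, $D_k<(1-d^{-1/16})D_{k-1}$ has probability $O(d^{-5/4})$. A union bound completes the step.

\emph{Step 2: w.h.p.\ $|p(\zeta)|^2\ge e^{-o(d)}D$.} Condition on the first $d_1$ rows. By the Cauchy--Binet formula, they have a maximal minor $\Delta$ with $|\Delta|^2\ge d^{-d_2}D$. The complementary $d_2\times d_2$ block has at least $d_2-\nu\ge d_2/2$ free positions in each row and column. By Hall's theorem it contains a perfect matching of free positions. Let $X_1,\dots,X_{d_2}$ be the corresponding entries of $M$, and condition on all other entries.

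Now $\det A$ is multilinear in the $X_i$. The coefficient of $X_1\cdots X_{d_2}$ has modulus at least $R^{d_2}|\Delta|$. Expose the $X_i$ in order. After $X_i$ is exposed, the coefficient of $X_{i+1}\cdots X_{d_2}$ equals the previous leading coefficient times $X_i$, plus a number that is already determined. By \eqref{LO}, its modulus is at least $\theta/d$ times the previous one, except with probability $O(d^{-1/3})$. The total failure probability is $O(d^{-1/12})$, and the total loss is a factor $e^{-O(d_2\log d)}$.

\emph{Step 3: a lower bound for $\E D$.} Choose $\alpha>0$ with $\lambda(1-2\alpha)>1$, and put $\ell=\lfloor\alpha d\rfloor$. Let $\mathcal C$ be the set of simple directed cycles of length $\ell$ in $[d_1]$ whose edges are all free. Start at vertex $1$ and choose the other vertices one at a time. Each time, avoid the used vertices, the forbidden successors of the current vertex, and the forbidden predecessors of $1$. This gives
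\[
 |\mathcal C|\ge(d_1-\ell-2\nu)^{\ell-1}\ge((1-2\alpha)d)^{\ell-1}.
\]

For $\mathfrak c\in\mathcal C$, let $p_{\mathfrak c}(\zeta)$ be the principal minor of $\E A$ on the vertices of $[d_1]$ outside $\mathfrak c$. It is a polynomial of degree at most $d$, and $p_{\mathfrak c}(0)=1$. Expand the leading $d_1\times d_1$ minor of $A$ in the centered entries of $A$. Distinct multilinear monomials are orthogonal, and the monomial formed by the edges of $\mathfrak c$ has coefficient $\pm p_{\mathfrak c}(\zeta)$. Since $D$ is at least the squared modulus of this minor, the inequality of arithmetic and geometric means gives
\[
 \E D\ge\Big(\frac\lambda d\Big)^{\ell}\sum_{\mathfrak c\in\mathcal C}|p_{\mathfrak c}(\zeta)|^2
 \ge e^{4cd}\prod_{\mathfrak c\in\mathcal C}|p_{\mathfrak c}(\zeta)|^{2/|\mathcal C|}
\]
for a constant $c>0$.

\emph{Step 4: averaging over the circle.} Define
\[
 \psi(\zeta)=\log|p(\zeta)|-\frac1{|\mathcal C|}\sum_{\mathfrak c\in\mathcal C}\log|p_{\mathfrak c}(\zeta)|,
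\]
and give the circle $|\zeta|=R$ its uniform probability measure. By Steps 1--3 and Fubini's theorem, w.h.p.\ $\psi\ge cd$ on a set of measure $1-o(1)$.

For any $\zeta_0\in\mathbb C$, the Fourier series of $\log|\zeta-\zeta_0|$ shows that its variance on the circle is at most $\frac12\sum_{j\ge1}j^{-2}<1$. Factoring the polynomials, we see that $\psi$ has standard deviation at most $2d$.

Suppose that $p$ has no zero in $|\zeta|\le R$. By Jensen's formula, $\log|p|$ has mean zero on the circle, and each $\log|p_{\mathfrak c}|$ has nonnegative mean. So $\psi$ has mean at most zero. The one-sided Chebyshev inequality then bounds the measure of $\{\psi\ge cd\}$ by $4/(4+c^2)$. This is incompatible with the high-probability event above.
\end{proof}

The last lemma follows the tightness argument of \cite{BCG}, with one additional complex variable.

\begin{lemma}\label{lem:stable}
Fix $\gamma_0\in(0,1)$. If $\E M=0$ and $\sigma_k^2\le\gamma_0/d$ for all $k$, then w.h.p.\ $p$ has no zero in the closed unit disc.
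\end{lemma}

\begin{proof}
Choose $R>1$ with $\lambda:=\gamma_0R^2<1$. Consider $\Theta_d(\zeta,\chi)=\det(I+\chi M(\zeta))$ on the bidisc $|\zeta|<R$, $|\chi|<\lambda^{-1/2}$. Orthogonality of the terms of the determinant gives
\[
 \E|\Theta_d(\zeta,\chi)|^2\le\sum_{\ell=0}^d\binom d\ell\,\ell!\,\Big(\frac{\lambda|\chi|^2}d\Big)^\ell\le\frac1{1-\lambda|\chi|^2}.
\]
By Cauchy's formula and Montel's theorem, $(\Theta_d)$ is tight for locally uniform convergence.

Fix $\ell$, and expand $\E|\Tr M(\zeta)^\ell|^2$ over pairs of closed walks of length $\ell$. Each term is $O_\ell(d^{-\ell})$ by Khintchine's inequality. A term vanishes unless every directed edge that is used is used at least twice. There are then at most $\ell$ edges, and hence at most $\ell$ vertices. Pairs with fewer than $\ell$ vertices contribute $O_\ell(1/d)$ in total.

If there are exactly $\ell$ vertices, each has one outgoing edge, and this edge is used exactly twice. Either both walks run once around the same $\ell$-cycle, or they run twice around two disjoint cycles of length $\ell/2$. There are at most $(\ell+1)d^\ell$ such pairs, so
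\begin{equation}\label{traces}
 \limsup_{d\to\infty}\E|\Tr M(\zeta)^\ell|^2\le(\ell+1)\lambda^\ell .
\end{equation}

Let $\Theta$ be a subsequential limit in law. For small $\chi$, write
\[
 \log\Theta(\zeta,\chi)=-\sum_{\ell\ge1}\frac{(-\chi)^\ell}{\ell}\,T_\ell(\zeta).
\]
By Newton's identities, $T_\ell(\zeta)$ is a continuous functional of $\Theta$, and its value at $\Theta_d$ is $\Tr M(\zeta)^\ell$. Fatou's lemma and \eqref{traces} give $\E|T_\ell(\zeta)|^2\le(\ell+1)\lambda^\ell$ for $|\zeta|<R$. Cauchy's formula then gives
\[
 \E\max_{|\zeta|\le1}|T_\ell(\zeta)|\le C\sqrt{\ell+1}\,\lambda^{\ell/2}.
\]
So, almost surely, the series converges for all $|\zeta|\le1$ and $|\chi|<\lambda^{-1/2}$. By the identity theorem in $\chi$, the function $\Theta$ equals the exponential of the series there. Hence $\min_{|\zeta|\le1}|\Theta(\zeta,1)|>0$ almost surely. This is an open condition, and it holds for every subsequential limit. By the portmanteau theorem it holds w.h.p.\ for $\Theta_d(\cdot,1)=p$.
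\end{proof}

\end{document}
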